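# Mode Collapse with an Optimal Critic: a Threshold at Exponent Two

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that a generator is trained on its exact Wasserstein distance to the data. Can it get stuck far from the data?

Arjovsky, Chintala and Bottou [1] proposed the Earth Mover distance $W_1$ because it remains a continuous, almost everywhere differentiable loss for distributions on low dimensional manifolds. They also argued, informally, that an optimal critic rules out mode collapse. Continuity cannot settle this second point. The loss is not convex in the generator, and a thin model distribution running through the middle of the data can be a critical point at any network size. What matters is whether such points are saddles or local minima.

We answer this question for every distance $W_p$. The answer depends on the exponent $p$ and on the latent dimension $k$, and the Earth Mover distance falls on the wrong side of the threshold.

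Our results are the following.

- In Section 2, we show that modes can collapse under an optimal critic. If $p<2$ and $k$ is smaller than the data dimension $d$, there is a fixed data distribution for which a generator that covers a single mode is a local minimum. That mode may carry an arbitrarily small share of the mass. The minimum holds in a $C^m$ ball of functions, so widening the network does not remove it.
- Also in Section 2, we prove that if $p\ge2$ and $k\ge2$, every bounded local minimum of bounded roughness has small loss once the last hidden layer is expressive enough. The output layer must be linear. The bound is explicit and holds uniformly over **all** data distributions in a ball. For $d\ge2$, this guarantee fails for every other pair $(p,k)$. Both sides of the threshold $p=2$ occur in two-layer ReLU networks with all weights free.
- In Section 3, we remove the roughness hypothesis along a training process. For $p=2$, $k\ge2$ and sufficiently rich frozen features of Sobolev type, noisy gradient flow with decreasing weight decay learns every distribution in the unit ball to a prescribed accuracy.

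## 2 Different Exponents

Let $Z$ be uniform on $Q=[0,1]^k$. A generator is a Lipschitz map $g:Q\to\mathbb R^d$, and $\mathbb P_g$ is the law of $g(Z)$. The data distribution $\mathbb P_r$ has compact support. For $1\le p<\infty$,
$$W_p^p(\mathbb P_r,\mathbb P_g)=\min\ \mathbb E|g(Z)-Y|^p,$$
where the minimum is over couplings of $Z$ with $Y\sim\mathbb P_r$. We write $\|\cdot\|_p$ for the norm of $L^p(Q)$.

Throughout, $V$ is a finite dimensional space of real Lipschitz functions on $Q$. We call $g$ a **$V$-minimum** if $h=0$ is a local minimum of $h\mapsto W_p(\mathbb P_r,\mathbb P_{g+h})$ on $V^d$. For a network of any depth with a linear output layer, every local minimum in parameter space is a $V$-minimum, where $V$ is the span of the last hidden units.

The threshold already appears when the parallel lines example of [1] is given more than one data line.

**Example 1** (Three parallel lines). Let $\mathbb P_r$ be uniform on $[0,1]\times\{-1,0,1\}$ and let $g(z)=(z,0)$, so that two modes are dropped. Bend $g$ vertically by a small amount $t$. The pulls of the outer lines cancel at first order. Rematching points gains an amount of order $t^2$. The mass on the middle line was matched exactly, and now pays an amount of order $|t|^p$. For $p<2$ this last term wins.

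Our first theorem makes this precise.

**Theorem 1.** *Let $1\le p<2$, $k<d$ and $0<\alpha<1$. Let $\mathbb P_r$ be the law of $(U,\Omega)$, where $U$ is uniform on $Q$ and $\Omega\in\mathbb R^{d-k}$ is independent of $U$. Assume that $\mathbb E\Omega=0$, that $\Omega=0$ with probability $\alpha$, and that $|\Omega|=1$ otherwise.*

*The generator $g_*(z)=(z,0)$ has $W_p^p=1-\alpha$. If $h=(h_\parallel,h_\perp):Q\to\mathbb R^k\times\mathbb R^{d-k}$ has $\|h\|_\infty\le\frac12$ and $\operatorname{Lip}(h)\le\frac12$, then*
$$W_p^p(\mathbb P_r,\mathbb P_{g_*+h})\ \ge\ 1-\alpha+c_k\,\alpha\,\|h_\perp\|_p^p-C_k\operatorname{Lip}(h_\perp)^2,\tag{1}$$
*with $c_k,C_k>0$. Consequently:*

1. *$g_*$ is a $V$-minimum for every $V$.*
2. *For $m=\lceil(k+2)/(2-p)\rceil$, $g_*$ minimizes the loss in a $C^m$ ball around it whose radius depends only on $p,k,d,\alpha$.*

*Proof.* See Appendix C. ∎

For the positive result we measure how much the last layer can express and how rough the generator is. Functions on $Q$ are always extended to be even and $2$-periodic in each variable.

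- Let $\mathcal T_N$ be the span of the products $\prod_i\cos(\pi n_iz_i)$ with $0\le n_i\le N$. We say that $V$ **resolves** the frequency $N\ge1$ if for every $u\in\mathcal T_N$ there is $h\in V$ with
$$\|h-u\|_2+\|\nabla h-\nabla u\|_1\le\|u\|_2/N.\tag{2}$$
- Put $\Delta_sg(z)=g(z+s)-g(z)$ and $\Delta^2_sg=\Delta_sg+\Delta_{-s}g$. The **roughness** of $g$ is
$$R(g)=1+\sup_{s\ne0}\ \frac1{2^k|s|^2}\int_{[-1,1]^k}\big(|\Delta_sg|^2+|\Delta_s^2g|\big)\,dz .$$
It is controlled by the $H^2$ norm, and also by the path norm of a two-layer ReLU network (Appendix B).

**Theorem 2.** *Let $p\ge2$, $k\ge2$ and $B\ge1$. Let $\mathbb P_r$ be any distribution in the centered ball of radius $B$. If $V$ resolves $N$, then every $V$-minimum $g$ with $\|g\|_\infty\le B$ satisfies*
$$W_p(\mathbb P_r,\mathbb P_g)^{2p-2}\ \le\ C_{p,k}\,d\,B^{2p-2}\left(\frac{R(g)}{N^2}\right)^{1/6}.$$

*Proof.* See Appendix C. The main argument is in Appendix A. ∎

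The data may be a finite training set, a fractal, or a density. The generator need not be injective or of full rank. The neighborhood in which it is a minimum may be arbitrarily small.

We now show that the hypotheses on $p$ and $k$ are exactly the right ones. Let $\operatorname{Err}(N,B)$ be the supremum of $W_p(\mathbb P_r,\mathbb P_g)$ over all $V$ resolving $N$, all $\mathbb P_r$ in the ball of radius $B$, and all $V$-minima $g\in V^d$ with $\|g\|_\infty\le B$ and $R(g)\le B$.

**Theorem 3.** *Let $d\ge2$. Then*
$$\lim_{N\to\infty}\operatorname{Err}(N,B)=0\ \text{ for every }B\ge1\qquad\Longleftrightarrow\qquad p\ge2\ \text{ and }\ k\ge2.$$
*More precisely, there are the following bad minima, all with data in the ball of radius $2$.*

1. *Let $p=1$ with $k$ arbitrary, or let $k=1$ with $p\ge2$. For every $V$ containing the function $z_1$, there is $\mathbb P_r$ for which $g_*=(z_1,0)$ is a $V$-minimum with $W_p\ge\frac12$.*
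2. *Let $1<p<2$ with $k$ arbitrary. There is a generator $g_*$ of finite roughness with the following property. For every $N$ there are $V\supseteq\mathcal T_N$ and $\mathbb P_r$ for which $g_*\in V^d$ is a $V$-minimum with $W_p^p\ge\frac16$.*
3. *Let $p=2$ and let $\mathbb P_r$ be uniform on $\{e_1,-e_1\}$. For every $N$ there are $V\supseteq\mathcal T_N$ and a $V$-minimum $g\in V^d$ with $\|g\|_\infty=\frac32$, $R(g)\le CN^2$ and $W_2=\frac12$.*

*Proof.* See Appendix C. ∎

By the first statement, no latent dimension rescues the Earth Mover distance. By the third, the range $R(g)=o(N^2)$ in which Theorem 2 forces a small loss cannot be enlarged in general.

Consider now the networks $g(z)=\sum_{j=1}^m a_j(w_j\cdot z+b_j)_+$, with $a_j\in\mathbb R^d$ and path norm $\sum_j|a_j|\,|(w_j,b_j)|$. We call the hidden layer **$\rho$-spread** if the normalized vectors $(w_j,b_j)$ form a $\rho$-net of the unit sphere of $\mathbb R^{k+1}$.

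**Corollary 1.** *The following statements concern local minima with respect to all the weights.*

1. *Let $p\ge2$, $k\ge2$, and let $\mathbb P_r$ lie in the ball of radius $B$. Every $\rho$-spread local minimum of path norm at most $B$ has*
$$W_p^{2p-2}\le C_{p,k,B}\,d\,\rho^{2/(3k+18)}.$$
2. *In the setting of Theorem 1, draw independent standard Gaussian hidden weights. With probability tending to one as $m\to\infty$, they are $C_k(\log m/m)^{1/k}$-spread, and some choice of output weights gives a local minimum that computes $g_*$ and has path norm at most $C_k$.*

*Proof.* See Appendix C. ∎

## 3 Training with the Quadratic Cost

Theorem 2 leaves one danger: training might make the generator rough before making it accurate. Ordinary weight decay can prevent this.

Let $g_\theta=\sum_{j=1}^m\theta_j\phi_j$, with frozen features $\phi_j$ and weights $\theta_j\in\mathbb R^d$, and put $F(\theta)=W_2^2(\mathbb P_r,\mathbb P_{g_\theta})$. Assumption 1, stated in Appendix B, says that the features reproduce the Sobolev space $H^q$ up to a distortion $A$ and an error $\zeta$. Suitable random cosine features satisfy it, with $A$ fixed and $\zeta\to0$ as the width grows.

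> **Algorithm 1.** Noisy gradient flow with halving weight decay.
>
> **Require:** an initial weight decay $\beta$, a number of stages $n$, a temperature $\tau$ and a mean stage length $T$.
>
> 1. Draw $\theta$ uniformly from the unit ball.
> 2. For $i=1,\dots,n$, set $\lambda_i=2^{1-i}\beta$ and run
> $$d\theta=-\nabla\big(F(\theta)+\lambda_i|\theta|^2\big)\,dt+\sqrt{2\tau}\,dB_t$$
> for an independent exponential time of mean $T$. Call the result $\theta^{(i)}$.
> 3. Return one of $\theta^{(1)},\dots,\theta^{(n)}$, chosen uniformly.

**Theorem 4.** *Let $k\ge2$. There are $c,C>0$, depending only on $k,q,A$, with the following property. For $\varepsilon,\delta\in(0,1)$, set*
$$\beta=c(\varepsilon/d)^{6q},\qquad n=\lceil C/(\beta\delta)\rceil,$$
*and let Assumption 1 hold with $\zeta\le c\beta2^{-n}$. Then there is $\tau_0>0$, independent of the data, such that for all $0<\tau\le\tau_0$, all $T\ge\tau^{-2}$ and every $\mathbb P_r$ in the unit ball, Algorithm 1 returns $\theta$ with $F(\theta)<\varepsilon$ with probability at least $1-\delta$.*

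*Proof.* See Appendix C. ∎

The expected running time can be taken to be $n\tau^{-2}$, which is polynomial in the inverse temperature. The proof uses the noise to leave saddles and never needs to cross an energy barrier. The required feature error is exponentially small in $n$, and $\tau_0$ depends on the features, so the theorem does not give a practical training budget.

## 4 Related Work

Yang [19] discusses the conjecture that generator losses have no spurious local minima and only avoidable saddles. The closest results that we know are these.

- No, Yoon, Kwon and Ryu [14] exclude spurious stationary points of a random feature generator within a ball that grows with its width. Their critic has a fixed finite set of features, so their loss compares finitely many moments. They ask for a quantitative finite width analysis. Theorem 2 gives such a bound for the exact transport loss, where bad stationary points do exist and a second order argument is needed.
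- Mérigot, Santambrogio and Sarrazin [12] exhibit bad critical points of $W_2$ for point clouds and prove a gradient inequality for well separated clouds. They leave parametrized generators for future work. Theorem 2 has no separation hypothesis.
- Duchamp and Stuetzle [4] show that planar principal curves are saddles. Vauthier, Korba and Mérigot [17] show that planar critical points of the sliced distance are unstable when they contain a segment. These works contain the idea that a thin critical configuration is unstable. Theorems 1–3 determine when this holds uniformly in the data for $W_p$.
- Lei, Lee, Dimakis and Daskalakis [11] prove convergence for data generated by one-layer networks. Huang and Malik [10] study the $W_2$ flow on distributions from an absolutely continuous start. Theorem 4 concerns finitely many parameters and arbitrary bounded data.
- Stanczuk et al. [16] find false minima caused by minibatch estimates of $W_1$. Houdard et al. [9] show that the critic formula for the gradient can fail. The minima in Theorem 1 belong to the exact loss, and our proofs do not use that formula.

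Several tools are borrowed. Lemma 1 perturbs the principle behind Brenier's polar factorization [3], that optimality under rearrangement produces a gradient. The proof of Theorem 4 combines the classical ground state transform with the averaged Fisher information argument of [2]. Escape from saddles by Langevin dynamics is studied in [20].

## 5 Conclusion

An optimal critic does not exclude collapsed local minima. In data dimension at least two, expressive generators of bounded size and roughness have uniformly accurate local minima exactly when $p\ge2$ and $k\ge2$. For $p=2$, the same mechanism gives global convergence of an idealized training process with frozen features. We have not determined how often random initialization leads to the bad minima for $p<2$, nor whether the exponent $1/6$ in Theorem 2 is optimal.

## References

[1] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein GAN. arXiv:1701.07875.

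[2] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. arXiv:2202.05214.

[3] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.

[4] T. Duchamp, W. Stuetzle. Extremal properties of principal curves in the plane. *Ann. Statist.* 24, 1996.

[5] G. Friesecke, R. James, S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55, 2002.

[6] M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes.* De Gruyter, 2011.

[7] G. Galdi. *An Introduction to the Mathematical Theory of the Navier–Stokes Equations.* Springer, 2011.

[8] C. Hobby, J. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16, 1965.

[9] A. Houdard, A. Leclaire, N. Papadakis, J. Rabin. On the existence of optimal transport gradient for learning generative models. arXiv:2102.05542.

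[10] Y.-J. Huang, Z. Malik. Generative modeling by minimizing the Wasserstein-2 loss. arXiv:2406.13619.

[11] Q. Lei, J. Lee, A. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. arXiv:1910.07030.

[12] Q. Mérigot, F. Santambrogio, C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. arXiv:2106.07911.

[13] L. Nirenberg. An extended interpolation inequality. *Ann. Scuola Norm. Sup. Pisa* 20, 1966.

[14] A. No, T. Yoon, S. Kwon, E. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. arXiv:2102.07541.

[15] F. Santambrogio. *Optimal Transport for Applied Mathematicians.* Birkhäuser, 2015.

[16] J. Stanczuk, C. Etmann, L. Kreusser, C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678.

[17] C. Vauthier, A. Korba, Q. Mérigot. Towards understanding gradient dynamics of the sliced-Wasserstein distance via critical point analysis. arXiv:2502.06525.

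[18] H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.

[19] H. Yang. A mathematical framework for learning probability distributions. arXiv:2212.11481.

[20] Y. Zhang, P. Liang, M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.

## Appendix A: Why two latent dimensions are enough

Let $v$ be the force that the data exert on the generator. We show that if rematching gains little after a perturbation $h$, then $Dh^\top v$ is nearly a gradient on the latent space. In one dimension every field is a gradient, so this says nothing. In two or more dimensions, it forces $v$ to be nearly constant on small cubes. At a critical point the local averages of $v$ nearly vanish, so $v$ must be small.

In this appendix, constants $C$ depend only on $k$. Fix $g$ with $R=R(g)<\infty$. Let $c(x,y)$ be a continuous cost that is $C^2$ in $x$, with
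$$|\nabla_xc|\le1,\qquad\|\nabla_x^2c\|_{\rm op}\le1\tag{3}$$
for $x$ in an open ball containing $g(Q)$ and $y\in\operatorname{supp}\mathbb P_r$.

Put $\mathcal C(g)=\min\mathbb E\,c(g(Z),Y)$. Fix an optimal coupling $(Z,Y)$ and set $v=\nabla_xc(g(Z),Y)$. For Lipschitz $h:Q\to\mathbb R^d$ and $g_t=g+th$, define the gain from rematching by
$$D_t=\mathbb E\,c(g_t(Z),Y)-\mathcal C(g_t)\ge0,\qquad \gamma(h)=\limsup_{t\downarrow0}D_t/t^2 .$$

**Lemma 1.** *With the infimum taken over smooth $\psi$,*
$$\inf_\psi\ \mathbb E\big|Dh(Z)^\top v-\nabla\psi(Z)\big|\le C\sqrt R\,\big(\sqrt{\gamma(h)}+\|h\|_2\big).$$

*Proof.* We may assume $h\ne0$ and $\gamma=\gamma(h)<\infty$. Multiply the coordinates of $Z$ by independent random signs. This leaves $g_t(Z)$ unchanged and makes $Z$ uniform on the torus $(\mathbb R/2\mathbb Z)^k$. It suffices to prove the bound there, since all the signs are positive with probability $2^{-k}$.

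Kantorovich duality for a continuous cost on compact spaces [15, Chapter 1] gives continuous $u_t,u_t^*$ with
$$\Gamma_t(z,y):=c(g_t(z),y)-u_t(z)-u_t^*(y)\ge0,\qquad\mathbb E\,\Gamma_t(Z,Y)=D_t .$$
Write $c_t(z)=c(g_t(z),Y)$. All differences below act on $z$ and are evaluated at $(Z,Y)$.

Since $Z\pm s$ have the law of $Z$, we have $\mathbb E\Delta_s^2u_t=0$. Nonnegativity of $\Gamma_t$, Taylor's formula and (3) give, for small $t\ge0$,
$$\begin{aligned}\mathbb E|\Delta_s\Gamma_t|&\le\mathbb E\Gamma_t(Z+s,Y)+\mathbb E\Gamma_t(Z-s,Y)+D_t\\&=3D_t+\mathbb E\Delta_s^2c_t\\&\le3D_t+\mathbb E|\Delta_s^2g_t|+\mathbb E|\Delta_sg_t|^2 .\end{aligned}$$
Take $s=t\sigma$ with $\sigma$ fixed. Rademacher's theorem and dominated convergence give $\mathbb E|\Delta_s^2h|=o(t)$. Hence
$$\mathbb E|\Delta_s\Gamma_t|\le(3\gamma+R|\sigma|^2)t^2+o(t^2),\qquad\mathbb E|\Delta_s\Gamma_0|\le R|\sigma|^2t^2.\tag{4}$$

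Next, put $v_r(z)=\nabla_xc(g_{rt}(z),Y)$ for $0\le r\le1$. Then
$$\Delta_s(c_t-c_0)=t\int_0^1\Big[v_r(Z+s)\cdot\Delta_sh(Z)+\Delta_sv_r(Z)\cdot h(Z)\Big]dr .$$
After division by $t^2$, the first term converges boundedly and almost surely to $\sigma\cdot Dh(Z)^\top v$. By (3) and Cauchy–Schwarz, the second has $L^1$ norm at most $\sqrt R\,|\sigma|\,\|h\|_2+o(1)$.

Let $\Phi_t=u_t-u_0$. Since $\Delta_s\Phi_t=\Delta_s(c_t-c_0)-\Delta_s\Gamma_t+\Delta_s\Gamma_0$, we obtain from (4)
$$\limsup_{t\downarrow0}\mathbb E\big|t^{-2}\Delta_{t\sigma}\Phi_t-\sigma\cdot Dh^\top v\big|\le3\gamma+2R|\sigma|^2+\sqrt R\,|\sigma|\,\|h\|_2.\tag{5}$$
The same estimates bound this expectation uniformly for small $t$ and bounded $\sigma$.

Let $\chi$ be a smooth probability density supported in $\{|\sigma|\le\kappa\}$, with $\int|\nabla\chi|\le C/\kappa$. Set $\psi_t(z)=t^{-1}\int\Phi_t(z+t\sigma)\chi(\sigma)\,d\sigma$. Then
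$$\nabla\psi_t=-\int t^{-2}\Delta_{t\sigma}\Phi_t\,\nabla\chi(\sigma)\,d\sigma,\qquad Dh^\top v=-\int(\sigma\cdot Dh^\top v)\,\nabla\chi(\sigma)\,d\sigma .$$
By (5) and the reverse Fatou lemma,
$$\limsup_{t\downarrow0}\mathbb E|\nabla\psi_t-Dh^\top v|\le C\big(\gamma/\kappa+R\kappa+\sqrt R\,\|h\|_2\big).$$
Choose $\kappa=(\sqrt\gamma+\|h\|_2)/\sqrt R$. ∎

From now on $k\ge2$, and $Z$ is again uniform on $Q$. Cut $Q$ into cubes of side $\ell$, where $1/\ell$ is an integer. Let $\Pi$ be conditional expectation given the cube containing $Z$. For $j=1,2$, the sawtooth $f_j(z)=\operatorname{dist}(z_j,2\ell\mathbb Z)$ is bounded by $\ell$ and has gradient $\pm e_j$ on each cube.

We use two published facts.

- *Lipschitz truncation* [5, Proposition A.1]. For $\psi\in W^{1,1}(Q)$ there is $\tilde\psi$ with $\|\nabla\tilde\psi\|_\infty\le C$ and $\|\nabla\tilde\psi-\nabla\psi\|_1\le C\int_{\{|\nabla\psi|>2\}}|\nabla\psi|$.
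- *Nečas' inequality* [7, Section III.3]. If $f$ has mean zero on an open cube $K$, then $\|f\|_{L^2(K)}\le C\sup\int_Kf\operatorname{div}\xi$. The supremum is over $\xi\in C_c^\infty(K;\mathbb R^k)$ with $\|D\xi\|_{L^2(K)}\le1$. By scaling, $C$ does not depend on the cube.

**Lemma 2.** *Let $X$ be a real random variable, coupled with $Z$ in any way, with $|X|\le1$. Then*
$$\mathbb E|X-\Pi X|^2\le C\sum_{j=1}^2\inf_\psi\mathbb E|X\nabla f_j(Z)-\nabla\psi(Z)|.$$

*Proof.* Take smooth $\psi_1,\psi_2$ and put $\eta_j=\mathbb E|X\nabla f_j-\nabla\psi_j|$. Since $|X\nabla f_j|\le1$, we have $\int_{\{|\nabla\psi_j|>2\}}|\nabla\psi_j|\le2\eta_j$. After Lipschitz truncation, $X\nabla f_j-\nabla\tilde\psi_j$ is bounded by $C$ and has $L^1$ norm at most $C\eta_j$. With $\bar X(Z)=\mathbb E[X\mid Z]$, it follows that
$$\mathbb E|X-\bar X|^2+\|\bar X\nabla f_j-\nabla\tilde\psi_j\|_2^2=\mathbb E|X\nabla f_j-\nabla\tilde\psi_j|^2\le C\eta_j.\tag{6}$$

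On a cube $K$, put $b^j=\bar Xe_j\mp\nabla\tilde\psi_j$, choosing the sign so that $|b^j|=|\bar X\nabla f_j-\nabla\tilde\psi_j|$. For each $i\le k$, pick $j\in\{1,2\}$ different from $i$. Mixed derivatives commute, so in the sense of distributions on $K$,
$$\partial_i\bar X=\partial_i(b^j)_j-\partial_j(b^j)_i .$$
Nečas' inequality now gives $\|\bar X-\Pi X\|_{L^2(K)}^2\le C\sum_j\|b^j\|_{L^2(K)}^2$. Sum over the cubes and use (6). ∎

Let $S_N$ be Fourier projection on the torus onto the frequencies with $\max_i|n_i|\le N$. It maps reflected functions into $\mathcal T_N$.

If $u$ is constant on the cubes of side $\ell$ of the torus, then $\|\Delta_{re_i}u\|_2^2\le4(r/\ell)\|u\|_2^2$ for $r>0$. Average this over $r\in[0,1/N]$ and apply Parseval's identity. The average of $1-\cos(\pi n_ir)$ is at least $1-1/\pi$ when $|n_i|>N$, so
$$\|u-S_Nu\|_2\le C(N\ell)^{-1/2}\|u\|_2.\tag{7}$$

**Lemma 3.** *For $j=1,2$, let $a_j$ be a Lipschitz function approximating $S_Nf_j$ in the sense of (2). Then $\|a_j\|_2\le2\ell$ and*
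$$\mathbb E|v-\Pi v|^2\le C\sqrt R\sum_{i=1}^d\sum_{j=1}^2\Big(\sqrt{\gamma(a_je_i)}+\ell\Big)+Cd\,(N\ell)^{-1/2}.$$

*Proof.* The first claim follows from $\|S_Nf_j\|_2\le\ell$. Applying (7) to $\nabla f_j$ and then (2) gives $\|\nabla a_j-\nabla f_j\|_1\le C(N\ell)^{-1/2}$. For $h=a_je_i$ we have $Dh^\top v=v_i\nabla a_j$. Thus Lemma 1 bounds the right side of Lemma 2 for $X=v_i$. Sum over $i$. ∎

## Appendix B: Roughness and the assumption on features

We use two bounds on roughness:
$$R(g)\le C_k\big(1+\|g\|_{H^1}^2+\|g\|_{H^2}\big),\qquad R(g)\le C_k(1+B^2),\tag{8}$$
the second for a two-layer ReLU network of path norm $B$.

Indeed, reflection preserves $H^1$, so the mean of $|\Delta_sg|^2$ is at most $|s|^2\|Dg\|_2^2$. The mean of $|\Delta^2_sg|$ is at most $C_k|s|^2$ times the total variation of the Hessian of the reflected function. For $g\in H^2(Q)$, that variation is at most $C_k(\|D^2g\|_1+\|Dg\|_{L^1(\partial Q)})\le C_k\|g\|_{H^2}$ by the trace theorem. For a single ReLU unit it is at most $C_k|w|$.

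**Assumption 1.** Let $q\ge2$ be an integer, $A\ge1$ and $\zeta>0$. The features $\phi_j$ are Lipschitz and belong to $H^2(Q)$, and their scalar combinations $g_\theta$, $\theta\in\mathbb R^m$, satisfy:

- (a) For every $\theta$ there is $u\in H^q(Q)$ with $\|u\|_{H^q}\le A|\theta|$ and $\|g_\theta-u\|_{H^2}\le\zeta|\theta|$.
- (b) For every $u\in H^q(Q)$ there is $\theta$ with $|\theta|\le A\|u\|_{H^q}$ and $\|g_\theta-u\|_{H^2}\le\zeta\|u\|_{H^q}$.

Both properties pass to $\mathbb R^d$-valued functions coordinate by coordinate.

For an example, let $q>k/2+2$ and $\phi_j(z)=\sqrt{2/m}\cos(w_j\cdot z+b_j)$. Here the $w_j$ have density proportional to $(1+|w|^2)^{-q}$, the $b_j$ are uniform on $[0,2\pi]$, and all are independent. The limiting kernel has reproducing kernel Hilbert space $H^q(Q)$, with an equivalent norm [18, Chapter 10].

On $H^2(Q)$, put $K_m=\sum_j\phi_j\otimes\phi_j$. Since $\mathbb E|w_j|^4<\infty$, the law of large numbers gives $K_m\to K:=\mathbb EK_m$ almost surely in Hilbert–Schmidt norm. The set $\{g_\theta:|\theta|\le1\}$ is the image of the unit ball of $H^2$ under $K_m^{1/2}$. The unit ball of the limiting space is its image under $K^{1/2}$. The Hausdorff distance between these sets in $H^2$ is therefore at most $\|K_m^{1/2}-K^{1/2}\|\le\|K_m-K\|^{1/2}$. This gives Assumption 1 with $A$ fixed and $\zeta\to0$.

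## Appendix C: Proofs of the theorems

We will use the following inequality, valid for $1\le p\le2$ and bounded $x,y$, with $c>0$ depending only on the bound:
$$(|x|^2+|y|^2)^{p/2}\ge|y|^p+c|x|^2.\tag{9}$$
It holds because the derivative of $t\mapsto t^{p/2}$ is bounded below on bounded intervals.

### Proof of Theorem 1

At $g_*$, every coupling costs at least $\mathbb E|\Omega|^p=1-\alpha$, with equality when $Z=U$.

Put $L=\operatorname{Lip}(h_\perp)$. The map $z\mapsto z+h_\parallel(z)$ shrinks distances by a factor of at most two. By Kirszbraun's theorem there is a $2L$-Lipschitz map $\eta:\mathbb R^k\to\mathbb R^{d-k}$ with $\eta(z+h_\parallel(z))=h_\perp(z)$.

Take any coupling, and write $\xi=Z+h_\parallel(Z)-U$ and $w=h_\perp(Z)$. Then $|\xi|\le\sqrt k+1$ and
$$|w-\eta(U)|\le2L|\xi|\le|\xi|.$$
The cost is $(|\xi|^2+|w-\Omega|^2)^{p/2}$. When $\Omega\ne0$, inequality (9), convexity and Young's inequality bound it below by
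$$1-p\,\Omega\cdot w+c|\xi|^2\ \ge\ 1-p\,\Omega\cdot\eta(U)+\tfrac c2|\xi|^2-CL^2.$$
When $\Omega=0$, the cost is at least $c|\xi|^2$ and at least $\frac12|\eta(U)|^p$, hence at least their average.

Since $\Omega$ is centered and independent of $U$, the expected cost is at least
$$1-\alpha+\tfrac\alpha4\mathbb E|\eta(U)|^p+\tfrac c2\mathbb E|\xi|^2-CL^2.$$
Finally, because $L|\xi|$ is bounded,
$$|w|^p\le2|\eta(U)|^p+2(2L|\xi|)^p\le2|\eta(U)|^p+C(L^2+|\xi|^2).$$
Multiplying this by a small multiple of $\alpha$ and taking expectations proves (1).

On a finite dimensional space, $L\le C_V\|h_\perp\|_p$. Since $p<2$, statement 1 follows.

For statement 2, the Gagliardo–Nirenberg inequality on the cube [13] reads
$$L\le C\|h_\perp\|_p^{\nu}\,\|h_\perp\|_{C^m}^{1-\nu},\qquad\nu=\frac{m-1}{m+k/p}.$$
Our choice of $m$ gives $2\nu\ge p$. Hence $L^2\le C\|h_\perp\|_p^p\,\|h_\perp\|_{C^m}^{2-p}$, and the last term of (1) is absorbed in a small $C^m$ ball. ∎

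### Proof of Theorem 2

We may assume $R=R(g)<\infty$. The cost $c(x,y)=|x-y|^p/M$, with $M=p^2(3B)^{p-1}$, satisfies (3) for $|x|<2B$. For $h\in V^d$ and small $t$ of either sign, local minimality gives
$$0\le\mathcal C(g+th)-\mathcal C(g)\le t\,\mathbb E[v\cdot h(Z)]+\tfrac12t^2\|h\|_2^2-D_t .$$
Since $D_t\ge0$, we get $\mathbb E[v\cdot h]=0$, and then $\gamma(h)\le\frac12\|h\|_2^2$. Lemma 3, with $a_j\in V$, gives
$$\mathbb E|v-\Pi v|^2\le Cd\big(\sqrt R\,\ell+(N\ell)^{-1/2}\big).$$

By (7) and (2), some $h\in V^d$ has $\|h-\Pi v\|_2\le C(N\ell)^{-1/2}$. Therefore
$$\|\Pi v\|_2^2=\mathbb E[v\cdot(\Pi v-h)]\le C(N\ell)^{-1/2}.$$
Add the two estimates and choose $\ell=1/\lceil(RN)^{1/3}\rceil$. This gives $\mathbb E|v|^2\le Cd\,(R/N^2)^{1/6}$. Since $2p-2\ge p$, Jensen's inequality gives
$$M^2\,\mathbb E|v|^2=p^2\,\mathbb E|g(Z)-Y|^{2p-2}\ge p^2W_p^{2p-2}.\qquad∎$$

### Proof of Theorem 3

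The equivalence follows from Theorem 2 and statements 1 and 2, taking $V=\mathcal T_N+\operatorname{span}(z_1)$ in statement 1.

Write $h=(h_\parallel,h_\perp)\in\mathbb R\times\mathbb R^{d-1}$, put $g=g_*+h$, and fix a unit vector $e\in\mathbb R^{d-1}$. We use the Hobby–Rice theorem [8]: any finitely many integrable functions on an interval are all orthogonal to some step function with values $\pm1$ and finitely many jumps.

**Statement 1, $p=1$.** Choose finitely many points of $Q$ whose values determine an element of $V$. Let $A\subset[0,1]$ be a union of intervals around their first coordinates, of total length at most $\frac12$. Then $u\mapsto\mathbb E[1_A(Z_1)|u(Z)|]$ is a norm on $V$.

Hobby–Rice gives a step function $\omega$, equal to $0$ on $A$ and to $\pm1$ elsewhere, with $\mathbb E[\omega(Z_1)u(Z)]=0$ for all $u\in V$. Let $J$ be its set of jumps. Take $Y=(U,\omega(U)e)$ with $U$ uniform on $[0,1]$. The loss at $g_*$ is $\mathbb E|\omega(U)|\ge\frac12$.

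For small $h\in V^d$, put $a=\|h_\perp\|_\infty$ and $r=3\|h\|_\infty^{1/2}$. For any coupling, define
$$E=|g(Z)-Y|-|\omega(U)|,\qquad E_0=1_A(Z_1)|h_\perp(Z)|-\omega(Z_1)\,e\cdot h_\perp(Z).$$
We always have $E\ge-a$ and $E_0\le a$. If $\omega(U)=\omega(Z_1)$, then $E\ge E_0$. If $|U-Z_1|\ge r$, then
$$E\ge\sqrt{1+r^2}-1-\|h\|_\infty\ge a\ge E_0.$$
Otherwise $Z_1$ is within $r$ of $J$, which has probability at most $2r|J|$. Hence
$$\mathbb EE\ge\mathbb E[1_A(Z_1)|h_\perp(Z)|]-4|J|\,ra,$$
which is nonnegative for small $h$ by equivalence of norms.

**Statement 1, $k=1$ and $p\ge2$.** Let $\omega$ be a $\pm1$ step function orthogonal to $V$, with jump set $J$. Take $Y=(U,\omega(U)e)$ with $U$ uniform. Then $W_p=1$ at $g_*$. Since $W_p\ge W_2$, it suffices to show that $W_2\ge1$ nearby.

Suppose that $\operatorname{Lip}(h_\parallel)\le\frac12$, and put $L=\operatorname{Lip}(h_\perp)$ and $a=e\cdot h_\perp\in V$. Take any coupling and write $D=|Z-U|$. Since $Z$ and $U$ have the same law, $\mathbb E\int_U^Zf=0$ for every integrable $f$.

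The choice $f=h_\parallel$ gives $|\mathbb E[h_\parallel(Z)(Z-U)]|\le\frac14\mathbb ED^2$, and so
$$\mathbb E|Z+h_\parallel(Z)-U|^2\ge\tfrac12\mathbb ED^2.$$
The choice $f=\omega a'$, together with $\mathbb E[\omega(U)a(U)]=0$, gives
$$\mathbb E[\omega(U)a(Z)]=\mathbb E\int_U^Z\big(\omega(U)-\omega(t)\big)a'(t)\,dt\le2L\,\mathbb E\big[D\,1_{\{\operatorname{dist}(U,J)\le D\}}\big].$$
The quantity $4LD-\frac12D^2$ is at most $8L^2$, and is positive only if $D<8L$. Also, $\operatorname{dist}(U,J)\le8L$ has probability at most $16L|J|$. Expanding the squared cost now gives
$$W_2^2\ge1+\|h_\perp\|_2^2-128\,|J|\,L^3.$$
This is at least $1$ for small $h\in V^d$.

**Statement 2.** Let $b(z)$ be $3z_1-1$ clipped to $[0,1]$. Put $g_*=(b,0)$ and $V=\mathcal T_N+\operatorname{span}(b)$. The roughness is finite by (8). Let $A=\{z:b(z)\in\{0,1\}\}$. An element of $V$ that vanishes on $A$ is zero: its trigonometric part vanishes on $\{z_1<\frac13\}$, hence everywhere, and then the coefficient of $b$ is zero.

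Choose a $\pm1$ step function on $[\frac18,\frac78]$ orthogonal to $y$, $\cos(\pi ny/3)$ and $\sin(\pi ny/3)$ for $0\le n\le N$. Extend it by zero and mollify it at a small scale. The span of these test functions is translation invariant, so orthogonality is preserved. We obtain a Lipschitz $\omega:[0,1]\to[-1,1]$ such that:

- $\omega(0)=\omega(1)=0$;
- $|\omega|=1$ on a set of length at least $\frac12$;
- $\mathbb E[\omega(b(Z))u(Z)]=0$ for all $u\in V$.

Let $f=\operatorname{sign}(\omega)|\omega|^{1/(p-1)}$ and $Y=(U,f(U)e)$, where $U$ has the law of $b(Z)$. At $g_*$ we have $W_p^p=\mathbb E|f(U)|^p\ge\frac16$.

For small $a=\|h\|_\infty$ and any coupling, put $\xi=b(Z)+h_\parallel(Z)-U$ and
$$E=|g(Z)-Y|^p-|f(U)|^p+p\,\omega(b(Z))\,e\cdot h_\perp(Z).$$
By orthogonality, $\mathbb EE$ is the excess of the cost over its value at $g_*$. By (9), convexity and the Lipschitz bound on $\omega$,
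$$E\ge c\xi^2-Ca(|\xi|+a)\ge\tfrac c2\xi^2-Ca^2.$$

Suppose that $Z\in A$. If $U=b(Z)$, then $E=|h(Z)|^p$. If $|U-b(Z)|\ge2\sqrt a$, then $E\ge\frac c2a-Ca^2\ge a^p$. Otherwise $U\in(0,2\sqrt a)\cup(1-2\sqrt a,1)$, which has probability at most $2\sqrt a$. Thus
$$\mathbb EE\ge\mathbb E[1_A(Z)|h(Z)|^p]-2a^{p+1/2}-Ca^2.$$
The first term is at least $c_Va^p$, so the right side is nonnegative for small $a$.

**Statement 3.** Let $M=N+1$ and $u(z)=\frac2\pi\arcsin\cos(\pi Mz_1)$. This triangle wave is uniformly distributed on $[-1,1]$ and has slope $\pm2M$. Both $u$ and $\operatorname{sign}u$ are orthogonal to $\mathcal T_N$. Take $V=\mathcal T_N+\operatorname{span}(u)$ and $g=\frac32ue_1$. Then $R(g)\le CN^2$, and matching by sign gives $W_2^2=\frac14$.

A nearby generator has first coordinate $x=au+h$, with $a$ near $\frac32$ and $h\in\mathcal T_N$ small. Its squared loss is at least $\mathbb E(|x|-1)^2$.

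Fix $z_2,\dots,z_k$. On each of the $M$ linear pieces of $u$, the function $x$ is monotone with slope at least $2M$ in absolute value. If $z^0$ is the midpoint of the piece, the integral of $|x|-x\operatorname{sign}u$ over the piece is therefore at most $h(z^0)^2/(2M)$.

The midpoint rule integrates $h^2$ exactly, because its frequencies are below $2M$. Hence $\mathbb E|x|\le\frac a2+\frac12\|h\|_2^2$. Since $\mathbb Ex^2=\frac{a^2}3+\|h\|_2^2$, the squared loss is at least $\frac{a^2}3-a+1\ge\frac14$. ∎

### Proof of Corollary 1

For statement 1, move a unit vector $(w,b)$ by at most $\rho$. Its ReLU changes by at most $C\rho$ uniformly on $Q$. Its activation changes only where $|w\cdot z+b|\le C\rho$, and $|w|$ times the measure of this set is at most $C\rho$. So the ReLU changes by at most $C\rho$ in the norm on the left of (2).

For $f\in C^2(\mathbb R)$ and $|t|\le r=\sqrt k$,
$$f(t)=f(-r)+f'(-r)(t+r)_++\int_{-r}^rf''(x)(t-x)_+\,dx.$$
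Thus $\cos(\pi n\cdot z)$ is a signed mixture of normalized ReLUs with total mass at most $C(1+|n|^2)$. By Cauchy–Schwarz, each $u\in\mathcal T_N$ is such a mixture with mass at most $CN^{2+k/2}\|u\|_2$.

Rounding each ReLU to the net shows that the hidden units resolve every $N\le c\rho^{-2/(k+6)}$. Apply Theorem 2 and (8). If no integer $N\ge1$ qualifies, the claim is trivial.

For statement 2, the net property follows from a union bound over spherical caps. Almost surely, the hyperplanes $\{w_j\cdot z+b_j=0\}$ are distinct, and each one either misses $Q$ or meets its interior.

Fix $k+1$ linearly independent affine functions that are positive on $Q$. Up to scaling, the net contains units close to them. These units compute $g_*$ with path norm at most $C_k$. Give all other units zero output weight.

After a small change of all the weights, $h=g-g_*$ is a combination, with small coefficients, of $1,z_1,\dots,z_k$ and the units whose hyperplanes meet $Q$. At the original weights these functions are linearly independent, since their kinks are distinct. They also vary continuously in $L^1$. Therefore $\operatorname{Lip}(h_\perp)\le C\|h_\perp\|_1$ uniformly in a neighborhood of the original weights, and (1) applies. ∎

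### Proof of Theorem 4

In this proof, $C$ depends only on $k,q,A$. Use Appendix A with the cost $c(x,y)=-x\cdot y$. It satisfies (3) everywhere, and $v=-Y$. We have
$$F(\theta)=\|g_\theta\|_2^2+\mathbb E|Y|^2+2\,\mathcal C(g_\theta),$$
where $\mathcal C(g_\theta)$ is concave and Lipschitz in $\theta$.

Fix $\lambda\in\{\lambda_1,\dots,\lambda_n\}$ and put $G=F+\lambda|\theta|^2$. By Alexandrov's theorem, $G$ is twice differentiable almost everywhere. The singular part of its distributional Hessian is nonpositive. At a point of twice differentiability, for a direction $\vartheta$ and $h=g_\vartheta$,
$$\begin{aligned}\partial_\vartheta G&=2\mathbb E[(g_\theta-Y)\cdot h]+2\lambda\,\theta\cdot\vartheta,\\\partial_\vartheta^2G&=2\|h\|_2^2+2\lambda|\vartheta|^2-4\gamma(h).\end{aligned}\tag{10}$$
The first identity holds because $D_t\ge0=D_0$ for both signs of $t$. The second then follows from the definition of $\gamma$.

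**Step 1: a strict saddle inequality.** Let
$$\mathcal B=\{\theta:\ \lambda|\theta|^2\le2\beta,\ F(\theta)\ge\varepsilon/2\}.$$
We claim that there are $\kappa>0$ and directions $\vartheta_1,\dots,\vartheta_{2d}$, independent of $\mathbb P_r$, such that
$$\sum_r\partial^2_{\vartheta_r}G\le-\kappa\quad\text{almost everywhere on }\mathcal B\cap\{|\nabla G|^2\le\beta\lambda\}.\tag{11}$$

Set
$$b=\beta^{1/(2q)},\qquad\Lambda=\lambda^{-1/(2q)},\qquad N=\lceil\Lambda\rceil,\qquad\ell=1/\lceil b^{2/3}\Lambda\rceil.$$
Note that $b\Lambda\ge1$. Every $u\in\mathcal T_N$ has $\|u\|_{H^q}\le C\Lambda^q\|u\|_2$. Since $\zeta\le c\lambda$, Assumption 1(b) gives an approximant $g_\vartheta$ satisfying (2), with
$$|\vartheta|\le C\lambda^{-1/2}\|u\|_2.\tag{12}$$
Choose the functions $a_j$ of Lemma 3 in this way, and let the $\vartheta_r$ represent the $2d$ functions $a_je_i$.

Take a point of twice differentiability in the set in (11), and write $g=g_\theta$. By (10),
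$$2\|g\|_2^2-2\|g\|_2\le\theta\cdot\nabla G\le\sqrt2\,\beta\le1,$$
so $\|g\|_2\le2$. Moreover, $|\theta|\le\sqrt2(b\Lambda)^q$ and $\zeta|\theta|\le1$. Assumption 1(a) and the interpolation inequality $\|u\|_{H^j}\le C\|u\|_2^{1-j/q}\|u\|_{H^q}^{j/q}$ give $\|g\|_{H^j}\le C(b\Lambda)^j$ for $j=1,2$. By (8), our choice of $\ell$, and Poincaré's inequality on each cube,
$$\sqrt{R(g)}\,\ell+(N\ell)^{-1/2}+\|g-\Pi g\|_2\le Cb^{1/3}.\tag{13}$$

Let $u=\Pi(g-Y)$. By (7), (2) and (12), some $h=g_\vartheta$ has $\|h-u\|_2\le Cb^{1/3}\|u\|_2$ and $|\vartheta|\le C\lambda^{-1/2}\|u\|_2$. The first identity in (10) gives $|\mathbb E[(g-Y)\cdot h]|\le C\sqrt\beta\,\|u\|_2$. Since $\|u\|_2^2=\mathbb E[(g-Y)\cdot u]$ and $\mathbb E|g-Y|^2\le9$, we conclude that
$$\|\Pi(g-Y)\|_2\le Cb^{1/3}.\tag{14}$$

Suppose that $\sum_r\partial^2_{\vartheta_r}G>-\ell^2$. Then (10) and (12) give $\sum_{i,j}\gamma(a_je_i)\le Cd\ell^2$. Lemma 3, Cauchy–Schwarz and (13) yield $\mathbb E|Y-\Pi Y|^2\le Cd\,b^{1/3}$. Together with (13) and (14), this gives
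$$F(\theta)=\mathbb E|g-Y|^2\le Cd\,\beta^{1/(6q)}<\varepsilon/2$$
if $c$ is small enough. This contradicts $\theta\in\mathcal B$, and proves (11) with $\kappa=\ell^2$.

**Step 2: a Poincaré inequality on $\mathcal B$.** From here on, $K$ may also depend on the features and on $d,\varepsilon,\delta$. It does not depend on $\tau$, $T$ or $\mathbb P_r$. Let $d\pi=e^{-G/\tau}d\theta$.

For $w\in C_c^\infty$, put $f=we^{-G/(2\tau)}$. Expanding the square and integrating by parts gives
$$\begin{aligned}\tau^2\int(\partial_\vartheta w)^2d\pi&=\int\big(\tau\partial_\vartheta f+\tfrac12f\partial_\vartheta G\big)^2d\theta\\&\ge\int w^2\Big(\tfrac14(\partial_\vartheta G)^2-\tfrac\tau2\partial_\vartheta^2G\Big)d\pi.\end{aligned}$$
The singular part of the Hessian has been dropped, which its sign permits.

We have $\nabla^2G\preceq KI$. Summing first over an orthonormal basis, and then over the $\vartheta_r$, gives
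$$\int w^2|\nabla G|^2d\pi\le4\tau^2\int|\nabla w|^2d\pi+K\tau\int w^2d\pi,$$
$$-\int w^2\sum_r\partial_{\vartheta_r}^2G\,d\pi\le K\tau\int|\nabla w|^2d\pi .$$
By (11), $-\sum_r\partial^2_{\vartheta_r}G\ge\kappa-K|\nabla G|^2-K1_{\mathcal B^c}$ almost everywhere. For small $\tau$, these three inequalities imply
$$\int w^2d\pi\le K\tau\int|\nabla w|^2d\pi+K\int_{\mathcal B^c}w^2d\pi.\tag{15}$$
By density, (15) holds for all compactly supported $w\in H^1$.

Let $\mu=u\pi$ be a probability measure with finite Fisher information $I=\int|\nabla u|^2/u\,d\pi$. On bounded sets, $F$ is Lipschitz uniformly in $\mathbb P_r$. So there is a $K$-Lipschitz cutoff $\chi$ with values in $[0,1]$ that vanishes outside $\mathcal B$ and equals $1$ on $\{\lambda|\theta|^2\le\beta,\ F\ge\varepsilon\}$. Taking $w=\chi\sqrt u$ in (15) gives
$$\mu\{\lambda|\theta|^2\le\beta,\ F\ge\varepsilon\}\le K\tau(I+1).\tag{16}$$

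**Step 3: free energy.** Let $G_i,\pi_i$ correspond to $\lambda_i$. Let $\mu_0$ be the initial law and $\mu_i$ the law of $\theta^{(i)}$. Identifying a law with its density, define
$$\mathcal F_i(\mu)=\int G_i\,d\mu+\tau\int\mu\log\mu\,d\theta .$$
This equals $\tau\int u\log u\,d\pi_i$ when $\mu=u\pi_i$.

The diffusion in stage $i$ is the conservative symmetric process with Dirichlet form $\tau\int|\nabla u|^2d\pi_i$ (see [6]). Stopping it at an exponential time applies its resolvent. Thus, if $\mu_{i-1}=u_0\pi_i$ with $u_0$ bounded, then $\mu_i=u\pi_i$ with $0\le u\le\sup u_0$ and $u\in H^1(\pi_i)$, and
$$\int(u-u_0)f\,d\pi_i+T\tau\int\nabla u\cdot\nabla f\,d\pi_i=0\qquad\text{for all }f\in H^1(\pi_i).$$
The density $u_0$ is bounded in the first stage. It stays bounded in later stages because $\pi_{i+1}\ge\pi_i$.

Take $f=1+\log(u+a)$, use the convexity of $x\log x$, and let $a\downarrow0$. With $I_i$ the Fisher information of $\mu_i$ relative to $\pi_i$, we get
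$$\mathcal F_i(\mu_i)+T\tau^2I_i\le\mathcal F_i(\mu_{i-1}).$$
Halving the weight decay gives
$$\mathcal F_{i+1}(\mu_i)=\mathcal F_i(\mu_i)-\tfrac12\lambda_i\,\mathbb E|\theta^{(i)}|^2 .$$

For small $\tau$, Assumption 1(a) gives $\mathcal F_1(\mu_0)\le C_0:=(A+2)^2+2$. For small $\tau$, Jensen's inequality also gives
$$\mathcal F_{n+1}(\mu_n)\ge-\tau\log\int e^{-\lambda_{n+1}|\theta|^2/\tau}d\theta\ge0.$$
Summing over the stages and using $T\tau^2\ge1$, we find
$$\sum_{i=1}^n\Big(I_i+\tfrac12\lambda_i\,\mathbb E|\theta^{(i)}|^2\Big)\le C_0.$$

By Markov's inequality and (16), the output of Algorithm 1 has $F\ge\varepsilon$ with probability at most
$$\frac{2C_0}{n\beta}+K\tau(C_0+1).$$
The choice of $n$ makes the first term at most $\delta/2$. Choosing $\tau_0$ small does the same for the second. ∎
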